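\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\var{\mathrm{var}}
\def\cov{\mathrm{cov}}

\begin{document}

\begin{center}
{\Large Unbiased profile scores by residual weighting:\\ From 2 by 2 tables to exponential family regression}

\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract.}
Maximum likelihood is inconsistent for logistic regression with many small strata, because the profile score is biased. We show that the bias vanishes exactly when the profile score of each stratum is multiplied by the sum of its absolute residuals. For 2 by 2 tables, this amounts to Mantel--Haenszel estimation with the infeasible optimal weights evaluated at fitted probabilities. After a suitable normalization, the efficiency relative to conditional likelihood is at least $1/2$ for all stratum sizes, covariates, and parameter values. It equals 1 at the null and tends to 1 for large strata. No positive lower bound holds for data-independent weights. For polytomous responses the weight becomes a determinant. The estimator is consistent with small strata and efficient with large ones, however fast the number of strata grows. Finally, we give explicit weights for continuous exponential families with arbitrary nuisance regressors, and for integer-valued families with unimodular nuisance regressors. For binary responses, unimodularity is also necessary.

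\section{Introduction}

Stratified regression with a separate intercept for each stratum is a standard example of the incidental parameter problem (Neyman \& Scott 1948). With matched pairs, the maximum likelihood estimator of a common odds ratio converges to the square of the true value (Breslow 1981). Conditional likelihood removes the intercepts and is the usual benchmark for efficiency. It requires a normalizing constant, which can be computed recursively for binary responses (Gail et al.~1981). For polytomous responses, the cost of the recursion grows exponentially with the number of categories. The constant then includes the permanent, which is \#P-hard (Valiant 1979), as a special case.

Two families of methods avoid this calculation. The first adds a correction to the profile score (McCullagh \& Tibshirani 1990). Analytic corrections leave a remainder bias. For example, the standard theory of modified profile likelihood for $J$ strata of size $n$ requires $J=o(n^3)$ (Sartori 2003). Corrections can be iterated, at the cost of sums over the sample space (Dhaene \& Weidner 2023). The second family extends the estimator of Mantel \& Haenszel (1959); see Davis (1985), Liang (1987), and Tan (2019, 2020). These estimating functions are exactly unbiased, but with fixed weights they are generally inefficient even for large tables (Tarone et al.~1983).

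Tan (2019) derived the Mantel--Haenszel weight that is optimal for large tables. It depends on the unknown response probabilities, and substituting sample proportions is harmful in sparse tables, so he proposed a data-independent approximation. We ask what happens when the probabilities are instead replaced by their maximum likelihood fit at the odds ratio being evaluated, and how much efficiency can then be lost in the worst case.

First, we find that the resulting estimating function is the ordinary profile score, multiplied by a positive weight. The weight is proportional to the sum of the absolute residuals, and it removes the bias for arbitrary individual-level covariates. Second, we prove a finite-sample lower bound on efficiency that involves no condition on the design or the parameters. We know of no earlier bound of this kind for a Mantel--Haenszel estimator. Finally, we show that exact correction by a positive weight extends to vector nuisance parameters, and for binary responses we determine precisely when it is possible. Table~\ref{tab:weights} lists the main cases.

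For 0--1 variables, the underlying identities are known in other fields. That for a single intercept is equivalent to the theorem of Sampford (1967) on unequal probability sampling. Those for matchings and flows are used to construct Bernoulli factories by Niazadeh et al.~(2021, 2024). To our knowledge, their use for profile scores, their extension to exponential families, and the efficiency theory below are new.

\begin{table}[t]
\caption{Weights that make the profile score exactly unbiased}\label{tab:weights}
\begin{center}\small
\begin{tabular}{llll}\hline
Response & Nuisance regressors & Weight $W$ & Section\\ \hline
binary & intercept & half the sum of absolute residuals & \ref{sec:binary}\\
$K$ categories & $K-1$ intercepts & cofactor of a $K\times K$ matrix & \ref{sec:poly}\\
continuous & arbitrary & determinant (\ref{eq:cont}) & \ref{sec:exp}\\
integer-valued & unimodular & sum over bases (\ref{eq:latt}) & \ref{sec:exp}\\ \hline
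\end{tabular}
\end{center}
\end{table}

\section{Analysis of 2 by 2 tables and logistic regression}\label{sec:binary}

Suppose that there are $J$ independent strata. We omit the stratum index $j$ when discussing one stratum, and a subscript $\bullet$ denotes summation over $j$. A stratum contains independent binary responses $Y_1,\ldots,Y_n$ with
\begin{align}
\mathrm{logit}\,P(Y_i=1)=\alpha+x_i^\T\beta^*, \label{eq:model}
\end{align}
where the covariate vectors $x_i$ are fixed, $\alpha$ is specific to the stratum, and $\beta^*$ is common. Let $d=\sum_iY_i$. Strata with $d=0$ or $d=n$ are discarded. Unless otherwise stated, expectations are conditional on the stratum totals, and functions of $\beta$ inside expectations are evaluated at $\beta^*$.

\subsection{Point estimation}

Let $\pi_i=\pi_i(\beta)$ be the fitted probabilities after maximizing the likelihood over $\alpha$ for fixed $\beta$, so that $\sum_i\pi_i=d$. Write $\bar\pi_i=1-\pi_i$ and $r_i=Y_i-\pi_i$, and define
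\begin{align*}
U=\sum_i r_ix_i,\qquad W=\frac12\sum_i|r_i|,\qquad V=\sum_i\pi_i\bar\pi_i,\qquad R=\max_i\pi_i-\min_i\pi_i .
\end{align*}
Here $U$ is the profile score. The conditional score is $S=U-E(U)$, and the conditional information is $I=\var(S)$. Our estimator $\hat\beta$ solves $\Psi_\bullet(\beta)=0$, where
\begin{align}
\Psi=\frac{W}{\omega}\,U,\qquad \omega=V+\min(1,2R). \label{eq:Psi}
\end{align}
Thus $\hat\beta$ is an ordinary logistic fit with stratum indicators, in which each stratum receives a weight computed from its own residuals. The divisor $\omega$ depends on the responses only through $d$, so it affects efficiency but not unbiasedness.

\begin{pro}\label{pro:point}
Suppose that model (\ref{eq:model}) holds.\\
(i) $E(\Psi)=0$.\\
(ii) $(\beta-\beta^*)^\T E\{\Psi(\beta)\}<0$ unless $x_i^\T(\beta-\beta^*)$ is constant in $i$.\\
(iii) Among functions $\tilde W$ of the responses with $E(\tilde W)=E(W)$ and $E(\tilde Wr_i)=0$ for all $i$, the weight $W$ uniquely minimizes the variance.
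\end{pro}

By (ii), $\beta^*$ is the only root of the expected estimating equation whenever $I_\bullet$ is nonsingular.

\begin{rem}
Because the residuals sum to zero, $W=\sum_iY_i\bar\pi_i=\sum_i(1-Y_i)\pi_i$. Hence
\begin{align*}
WU=\sum_{i,l}Y_i(1-Y_l)\bar\pi_i\pi_l\,(x_i-x_l).
\end{align*}
Consider a $2\times2$ table with $n_{g1}$ successes and $n_{g2}$ failures among $N_g$ individuals in group $g$. Let the covariate be $x$ in group 1 and $0$ in group 2, let $\psi=\exp(x^\T\beta)$, and let $\pi_1,\pi_2$ be the fitted probabilities in the two groups. The display gives
\begin{align*}
\frac{WU}{V}=\frac{n_{11}n_{22}-\psi n_{12}n_{21}}{N_1(\pi_1+\psi\bar\pi_1)+N_2(\psi\pi_2+\bar\pi_2)}\,x .
\end{align*}
This is exactly the optimally weighted function in Proposition 1(ii) of Tan (2019), evaluated at the fitted probabilities. It belongs to the class of conditionally unbiased functions for $2\times2$ tables considered by Davis (1985). For individual-level covariates, the closest construction is that of Tan (2020), who multiplies a non-likelihood score by a stratum-specific factor.
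\end{rem}

\begin{rem}
For discordant matched pairs, let $\pi=\psi^{1/2}/(1+\psi^{1/2})$, and let $J_1,J_2$ count the pairs whose success is in group 1 or 2. The profile equation $J_1(1-\pi)=J_2\pi$ gives $\psi=(J_1/J_2)^2$. Weighting turns it into $J_1(1-\pi)^2=J_2\pi^2$, which gives $\psi=J_1/J_2$.
\end{rem}

\subsection{Variance estimation}

Let $H=E(\Psi S^\T)$ and $G=E(\Psi\Psi^\T)$. The sandwich variance of $\hat\beta$ is $H_\bullet^{-1}G_\bullet H_\bullet^{-1}$; see Proposition~\ref{pro:asym}. With $b^{\otimes2}=bb^\T$, define
\begin{align}
\hat H=\frac1{2\omega}\sum_{i,l}Y_i(1-Y_l)\bar\pi_i\pi_l\,(x_i-x_l)^{\otimes2},\qquad
\hat G=\frac{\sum_ir_i^2}{\omega}\,\hat H. \label{eq:varest}
\end{align}

\begin{pro}\label{pro:var}
Under model (\ref{eq:model}), $E(\hat H)=H$ and $E(\hat G)=G$.
\end{pro}

The double sum expands into products of single sums, so its cost is linear in $n$. These estimators play the role of the variance estimator of Robins et al.~(1986), in that one formula serves for both large and sparse tables.

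\subsection{Efficiency}

Inequalities between symmetric matrices refer to the positive semidefinite order.

\begin{pro}\label{pro:eff}
Suppose that model (\ref{eq:model}) holds.\\
(i) For every stratum size, total, set of covariates, and $\beta^*$,
\begin{align*}
\var(\Psi-S)\le\varepsilon I,\qquad \varepsilon=\min\left(\frac12,\ \frac{24R^2}{\omega}\right).
\end{align*}
(ii) If $I_\bullet$ is nonsingular, then
\begin{align*}
H_\bullet G_\bullet^{-1}H_\bullet\ \ge\ \sum_j(1-\varepsilon_j)I_j\ \ge\ \tfrac12I_\bullet .
\end{align*}
The bound $\frac12I_\bullet$ also holds when $H_\bullet$, $G_\bullet$, and $I_\bullet$ are averaged over the stratum totals.\\
(iii) Consider any Mantel--Haenszel estimator whose weights depend only on $(N_1,N_2,\beta)$. Over series of $2\times2$ tables with common odds ratio $\psi$, the infimum of its efficiency relative to conditional likelihood, with totals averaged out, is at most $4\psi/(1+\psi)^2$.
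\end{pro}

Part (iii) covers the classical estimator and the weighted estimator of Tan (2019). Their worst-case efficiency over all $\psi$ is therefore zero.

\begin{rem}
At $\beta^*=0$ we have $R=0$ and $\Psi=S$. In general, $R\le\max_{i,l}|(x_i-x_l)^\T\beta^*|/4$, so the loss is of second order near the null. It is also $O(1/V)$, uniformly over covariates of any size or dimension. We do not claim that the constants $1/2$ and $24$ are optimal.
\end{rem}

\section{Polytomous responses and survival data}\label{sec:poly}

\subsection{Point estimation}

Now let $Y_i$ take values in $\{1,\ldots,K\}$, with
\begin{align}
P(Y_i=a)\propto\exp(\alpha_a+x_{ia}^\T\beta^*). \label{eq:poly}
\end{align}
This covers stratified tables with any number of rows and $K$ columns. We condition on the category totals $d_a$, delete empty categories, and discard strata with only one category left. Let $\pi_{ia}$ be the fitted probabilities for fixed $\beta$, so that $\sum_i\pi_{ia}=d_a$. Define
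\begin{align*}
U=\sum_i\Big(x_{iY_i}-\sum_a\pi_{ia}x_{ia}\Big),\qquad
C_{ab}=\sum_{i:Y_i=a}\pi_{ib},\qquad \tilde C_{ab}=\sum_i\pi_{ia}\pi_{ib}.
\end{align*}
The matrix $\mathrm{diag}(d_a)-C$ has zero row and column sums, so all its cofactors are equal. Let $W$ be their common value, and define $V$ in the same way from $\tilde C$. For $K=2$ these agree with Section~\ref{sec:binary}, and we keep $\omega$ as in (\ref{eq:Psi}). For $K>2$ we take $\omega=V$. Define $\Psi,S,I,H,G$ as before.

\begin{pro}\label{pro:poly}
Under model (\ref{eq:poly}), $W>0$ and $E(\Psi)=0$.
\end{pro}

Given the fitted probabilities, the weight $W/\omega$ costs $O(nK^2+K^3)$ operations.

\subsection{Asymptotic theory}

For each stratum, let $m=n-\max_ad_a$, and let $\ell$ be the smallest nonzero category total. Consider any sequence of designs and totals such that:
\begin{itemize}
\item[(A1)] $K$ and the dimension of $\beta$ are fixed, the covariates are uniformly bounded, and $\beta^*$ is interior to a fixed compact convex set $\mathcal B$;
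\item[(A2)] $m_\bullet\to\infty$, and the eigenvalues of $I_\bullet/m_\bullet$ are bounded away from zero;
\item[(A3)] $\sum_jm_j^2/\ell_j=o(m_\bullet^2)$.
\end{itemize}
Condition (A3) is automatic for $K=2$, where $\ell=m$. It also follows from the hypothesis of either (ii) or (iii) below.

\begin{pro}\label{pro:asym}
Suppose that model (\ref{eq:poly}) and (A1)--(A3) hold.\\
(i) With probability tending to 1, $\Psi_\bullet(\beta)$ has a root in $\mathcal B$. Any such root satisfies
$\hat\beta-\beta^*=H_\bullet^{-1}\Psi_\bullet(\beta^*)+o_p(m_\bullet^{-1/2})=O_p(m_\bullet^{-1/2})$.\\
(ii) If $\max_jm_j=o(m_\bullet)$, then $G_\bullet^{-1/2}H_\bullet(\hat\beta-\beta^*)$ is asymptotically standard normal.\\
(iii) If $\sum_jm_j/\ell_j=o(m_\bullet)$, then $\hat\beta-\beta^*=I_\bullet^{-1}S_\bullet+o_p(m_\bullet^{-1/2})$.\\
(iv) For $K=2$, $\hat H_\bullet(\hat\beta)-H_\bullet$ and $\hat G_\bullet(\hat\beta)-G_\bullet$ are $o_p(m_\bullet)$.
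\end{pro}

Part (ii) includes many sparse tables. The expansion in (iii) is the usual one for the conditional likelihood estimator. It holds whenever $\min_j\ell_j\to\infty$, whether $J$ is fixed or grows arbitrarily fast. For $K=2$, it requires only $m_\bullet/J\to\infty$.

\subsection{Survival data}

In the discrete-time hazard odds model of Cox (1972) with independent censoring, the responses in the $j$th risk set satisfy (\ref{eq:model}) conditionally on the past. Model (\ref{eq:poly}) is the corresponding model for competing risks. The strata are now dependent, but the finite-sample results apply at each time.

\begin{cor}\label{cor:surv}
In either survival model, $\Psi_1(\beta^*),\ldots,\Psi_J(\beta^*)$ are martingale differences. With a single type of event, let $\mathcal H=E(\Psi_\bullet S_\bullet^\T)$, $\mathcal G=\var(\Psi_\bullet)$, and $\mathcal I=\var(S_\bullet)$, computed without conditioning on the totals. If $\mathcal I$ is nonsingular, then $\mathcal H\mathcal G^{-1}\mathcal H\ge\mathcal I/2$.
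\end{cor}

Thus residual-weighted pooled logistic regression retains at least half the information of the exact partial likelihood, for every time grid and pattern of ties.

\section{Exponential family regression}\label{sec:exp}

Let $Y_1,\ldots,Y_n$ be independent members of natural exponential families, with canonical parameters $z_i^\T\alpha+x_i^\T\beta^*$. The vector $\alpha\in\mathbb R^q$ is a nuisance parameter, and the $z_i$ span $\mathbb R^q$. Expectations are now conditional on $\sum_iz_iY_i=t$. The set of response vectors satisfying this constraint is called the fiber.

Let $f_i$ and $\mu_i$ be the fitted densities and means after maximizing over $\alpha$ for fixed $\beta$. Put $r_i=Y_i-\mu_i$ and $U=\sum_ir_ix_i$. We assume that the likelihood equation $\sum_ir_iz_i=0$ holds. For discrete data it may hold only in a limit, in which some $f_i$ degenerate. The corresponding responses are constant on the fiber. They are deleted, and $\mathbb R^q$ is replaced by the span of the remaining $z_i$.

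Suppose first that each $f_i$ is positive and continuous on an open interval and zero elsewhere. Define
\begin{align}
\tau_i(y)=\frac1{f_i(y)}\int_y^\infty(u-\mu_i)f_i(u)\,du,\qquad
W=\det\Big\{\sum_i\tau_i(Y_i)z_iz_i^\T\Big\}. \label{eq:cont}
\end{align}
The function $\tau_i$ is the kernel of Stein (1986). For a gamma response with shape $\nu$, it equals $\mu_iy/\nu$.

Suppose next that each $f_i$ is supported on an interval of at least two integers. Define
\begin{align*}
\tau_i^+(y)=\frac1{f_i(y)}\sum_{u>y}(u-\mu_i)f_i(u),\qquad
\tau_i^-(y)=\frac1{f_i(y)}\sum_{u\ge y}(u-\mu_i)f_i(u).
\end{align*}
These equal $(1-y)\mu_i$ and $y(1-\mu_i)$ for a binary response, and $\mu_i$ and $y$ for a Poisson response.

Call the design \emph{unimodular} if, in every minimal linear dependence among the $z_i$, all nonzero coefficients have the same absolute value. Call an index set $B$ a basis if $\{z_i:i\in B\}$ is a basis of $\mathbb R^q$, and write $\xi=\sum_{i\in B}a_i(B,\xi)z_i$ for $\xi\in\mathbb R^q$. Call $\xi$ generic if none of these coefficients vanishes for any basis. For generic $\xi$, define
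\begin{align}
W=\sum_B\ \prod_{i\in B}\tau_i^{\,\mathrm{sign}\,a_i(B,\xi)}(Y_i). \label{eq:latt}
\end{align}

\begin{pro}\label{pro:exp}
(i) In the continuous case, for any design, the weight (\ref{eq:cont}) is positive. If $E(W\sum_i|r_i|)<\infty$, then $E(WU)=0$.\\
(ii) In the integer-valued case, for a unimodular design, the weight (\ref{eq:latt}) is positive and does not depend on $\xi$. If $E\{W\sum_i(\tau_i^++\tau_i^-)\}<\infty$, in particular if the fiber is finite, then $E(WU)=0$.\\
(iii) Suppose that the responses are binary and the design is not unimodular. Then there are scalar covariates $x_i$, a value $\beta^*$, and a nonempty fiber on which $U(\beta^*)<0$ everywhere. Hence no positive weight makes the profile score conditionally unbiased.
\end{pro}

\begin{rem}
Designs with row and column effects, and designs for paired comparisons, are unimodular. After reparametrization, each $z_i$ is the incidence vector $1_u-1_v$ of an edge in a connected graph, with the coordinate of one root vertex removed. Give the arc $u\to v$ weight $\tau_i^+$ and the arc $v\to u$ weight $\tau_i^-$. With $\xi=(1,\ldots,1)^\T$, the sum (\ref{eq:latt}) runs over spanning trees directed to the root. By the matrix-tree theorem, it is again a single determinant. For the general models of this section we establish unbiasedness only, and make no claim about efficiency.
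\end{rem}

\section{Numerical illustration}

Table~\ref{tab:ex} gives an exact calculation for one $2\times2$ table, with fitted probabilities $2/3$ and $1/3$. The profile score has mean $4/33$, whereas $WU$ has mean zero. The efficiency $H^2/(GI)$ equals $275/287\approx0.958$.

\begin{table}[h]
\caption{A table with $N_1=N_2=2$, $d=2$, and odds ratio 4}\label{tab:ex}
\begin{center}
\begin{tabular}{ccccc}\hline
$n_{11}$ & Probability & $U$ & $W$ & $WU$\\ \hline
0 & $1/33$ & $-4/3$ & $4/3$ & $-16/9$\\
1 & $16/33$ & $-1/3$ & $1$ & $-1/3$\\
2 & $16/33$ & $2/3$ & $2/3$ & $4/9$\\ \hline
\end{tabular}
\end{center}
\end{table}

\section*{References}
\begin{description}\small
\item Baddeley, A.J. (2000) Time-invariance estimating equations, {\em Bernoulli}, 6, 783--808.
\item Breslow, N.E. (1981) Odds ratio estimators when the data are sparse, {\em Biometrika}, 68, 73--84.
\item Chatterjee, S. (2007) Stein's method for concentration inequalities, {\em Probability Theory and Related Fields}, 138, 305--321.
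\item Cox, D.R. (1972) Regression models and life tables, {\em Journal of the Royal Statistical Society}, Ser.~B, 34, 187--220.
\item Davis, L.J. (1985) Generalization of the Mantel--Haenszel estimator to nonconstant odds ratios, {\em Biometrics}, 41, 487--495.
\item Dhaene, G. and Weidner, M. (2023) Approximate functional differencing, arXiv:2301.13736.
\item Gail, M.H., Lubin, J.H., and Rubinstein, L.V. (1981) Likelihood calculations for matched case-control studies and survival studies with tied death times, {\em Biometrika}, 68, 703--707.
\item Hoffman, A.J. and Kruskal, J.B. (1956) Integral boundary points of convex polyhedra, in {\em Linear Inequalities and Related Systems}, Princeton University Press, 223--246.
\item Liang, K.-Y. (1987) Extended Mantel--Haenszel estimating procedure for multivariate logistic regression models, {\em Biometrics}, 43, 289--299.
\item Mantel, N. and Haenszel, W. (1959) Statistical aspects of the analysis of data from retrospective studies of disease, {\em Journal of the National Cancer Institute}, 22, 719--748.
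\item McCullagh, P. and Tibshirani, R. (1990) A simple method for the adjustment of profile likelihoods, {\em Journal of the Royal Statistical Society}, Ser.~B, 52, 325--344.
\item Neyman, J. and Scott, E.L. (1948) Consistent estimates based on partially consistent observations, {\em Econometrica}, 16, 1--32.
\item Niazadeh, R., Paes Leme, R., and Schneider, J. (2021) Combinatorial Bernoulli factories: Matchings, flows, and other polytopes, {\em Proceedings of the 53rd ACM Symposium on Theory of Computing}.
\item Niazadeh, R., Paes Leme, R., and Schneider, J. (2024) Bernoulli factories for flow-based polytopes, {\em SIAM Journal on Discrete Mathematics}, 38.
\item Robins, J.M., Breslow, N.E., and Greenland, S. (1986) Estimators of the Mantel--Haenszel variance consistent in both sparse data and large-strata limiting models, {\em Biometrics}, 42, 311--323.
\item Sampford, M.R. (1967) On sampling without replacement with unequal probabilities of selection, {\em Biometrika}, 54, 499--513.
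\item Sartori, N. (2003) Modified profile likelihoods in models with stratum nuisance parameters, {\em Biometrika}, 90, 533--549.
\item Stein, C. (1986) {\em Approximate Computation of Expectations}, Hayward: Institute of Mathematical Statistics.
\item Tan, Z. (2019) Analysis of odds, probability, and hazard ratios: From 2 by 2 tables to two-sample survival data, arXiv:1911.10682.
\item Tan, Z. (2020) Consistent and robust inference in hazard probability and odds models with discrete-time survival data, arXiv:2012.03451.
\item Tarone, R.E., Gart, J.J., and Hauck, W.W. (1983) On the asymptotic inefficiency of certain noniterative estimators of a common relative risk or odds ratio, {\em Biometrika}, 70, 519--522.
\item Tutte, W.T. (1948) The dissection of equilateral triangles into equilateral triangles, {\em Proceedings of the Cambridge Philosophical Society}, 44, 463--482.
\item Valiant, L.G. (1979) The complexity of computing the permanent, {\em Theoretical Computer Science}, 8, 189--201.
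\item van der Vaart, A.W. and Wellner, J.A. (1996) {\em Weak Convergence and Empirical Processes}, New York: Springer.
\end{description}

\clearpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\Large Supplementary Material}\end{center}

\section{A reversible chain}

We represent $WU$ as the negative drift of a reversible Markov chain. Baddeley (2000) discusses estimating functions of this general form. The cycle reversal below is related to the arguments of Niazadeh et al.~(2021).

Work in model (\ref{eq:poly}). Under parameter $\beta$, the conditional law of the responses is $P_\beta(y)\propto\prod_i\pi_{iy_i}$. The matrix-tree theorem (Tutte 1948) states that the $a$th principal cofactor of $\mathrm{diag}(d_a)-C$ is the sum, over spanning trees on the categories directed toward $a$, of the products of $C_{bb'}$ over their arcs $b\to b'$. This sum therefore equals $W$ for every $a$, and $W>0$.

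A \emph{move} from $y$ chooses, for each category $a$, an individual $i(a)$ in that category and a target $\sigma(a)\ne a$, such that the map $\sigma$ has exactly one cycle. Its rate is $\prod_a\pi_{i(a)\sigma(a)}$. For each $a$ on the cycle, it transfers $i(a)$ to category $\sigma(a)$. This produces a vector $y'$ with the same totals.

The reverse move uses the same individuals, reverses the cycle, and keeps the other targets. Each transferred individual contributes $\pi_{i(a)a}\pi_{i(a)\sigma(a)}$ to probability times rate in both directions. Hence
\begin{align}
P_\beta(y)\cdot\text{rate(move)}=P_\beta(y')\cdot\text{rate(reverse move)}. \label{eq:rev}
\end{align}

The moves that transfer a given individual $i$ to $b\ne y_i$ have total rate $\pi_{ib}W$, because deleting the arc $y_i\to b$ leaves an arbitrary tree directed toward $y_i$. Write $\phi_0=\phi(y)$, $\phi_1=\phi(y')$, and $\Delta\phi=\phi_1-\phi_0$. Then
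\begin{align}
\sum_{\rm moves}\text{rate}\cdot\Delta U=W\sum_{i,b}\pi_{ib}(x_{ib}-x_{iy_i})=-WU. \label{eq:drift}
\end{align}
For a function $F$ of the move, let $\langle F\rangle=\frac12E(\sum_{\rm moves}\text{rate}\cdot F)$. By (\ref{eq:rev}) and (\ref{eq:drift}), every function $\phi$ of the responses satisfies
\begin{align}
E(WU\phi)=\langle\Delta U\,\Delta\phi\rangle . \label{eq:stein}
\end{align}
The derivation does not use the relation between the $x_{ia}$ and the $\pi_{ia}$. Thus (\ref{eq:stein}) holds with $U$ replaced by any linear combination of the residuals $1\{Y_i=a\}-\pi_{ia}$.

Finally, let $h=\beta-\beta^*$. Since $P_{\beta^*}/P_\beta\propto\exp(-h^\T U)$, the same pairing gives
\begin{align}
E\{\Psi(\beta)\}=\frac1{2\omega(\beta)}E\sum_{\rm moves}\text{rate}(\beta)\,\big(e^{-h^\T\Delta U}-1\big)\Delta U. \label{eq:mean}
\end{align}

For $K=2$, a move swaps a success $i$ with a failure $l$ at rate $\bar\pi_i\pi_l$. The total rate is $W^2$, so $\langle\phi_0+\phi_1\rangle=E(W^2\phi)$. Also $|\Delta W|\le R$, and
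\begin{align}
W-V=\sum_i\bar\pi_ir_i,\qquad 2W-V=\sum_ir_i^2\ge0. \label{eq:WV}
\end{align}
Applying (\ref{eq:stein}) to the combination $W-V$ gives
\begin{align}
E\{W(W-V)\phi\}=\langle\Delta W\,\Delta\phi\rangle. \label{eq:steinW}
\end{align}
In particular $E(W^2)=VE(W)$, and so $E(W)\le V$.

\section{Proofs}

\noindent\textbf{Proof of Propositions \ref{pro:point} and \ref{pro:poly}.}

Positivity was shown above, and unbiasedness is (\ref{eq:stein}) with $\phi=1$. Proposition~\ref{pro:point}(ii) follows from (\ref{eq:mean}), since $u(e^{-u}-1)<0$ for $u\ne0$ and every pair of individuals can be swapped with positive probability. For (iii), the first identity in (\ref{eq:WV}) gives $E\{(\tilde W-W)W\}=0$. Hence $\var(\tilde W)=\var(W)+E(\tilde W-W)^2$. \hfill$\Box$

\bigskip\noindent\textbf{Proof of Proposition \ref{pro:var}.}

Both $H=E(WUU^\T)/\omega$ and $G$ are symmetric, so it suffices to treat a scalar linear combination of the components of $U$, again denoted by $U$. Put $H'=E(WU^2)=\omega H$ and $G'=E(W^2U^2)=\omega^2G$. By (\ref{eq:stein}), $H'=\langle(\Delta U)^2\rangle$, which is the first claim. By (\ref{eq:stein}) with $\phi=WU$ and (\ref{eq:steinW}) with $\phi=U^2$,
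\begin{align*}
2G'&=\langle(W_0+W_1)(\Delta U)^2\rangle+\langle(U_0+U_1)\Delta U\,\Delta W\rangle,\\
G'-VH'&=\langle(U_0+U_1)\Delta U\,\Delta W\rangle .
\end{align*}
Subtraction yields
\begin{align}
G'=\langle(W_0+W_1-V)(\Delta U)^2\rangle. \label{eq:G}
\end{align}
By (\ref{eq:rev}), $W_1$ may be replaced by $W_0$. The second claim now follows from (\ref{eq:WV}). \hfill$\Box$

\bigskip\noindent\textbf{Proof of Proposition \ref{pro:eff}.}

(i) Again take $U=\sum_ir_ix_i$ with scalar $x_i$. We have $\var(\Psi-S)=I-2H+G$. The bound $1/2$ is obtained by writing $I$, $H'$, and $G'$ as sums over pairs of individuals and comparing them term by term.

\emph{Step 1: decomposition over pairs.} Fix $i\ne l$, put $p=\pi_i$ and $p'=\pi_l$, and define
\begin{align*}
e=p+p'-1,\qquad g=|p-p'|,\qquad u=p\bar p+p'\bar p',\qquad \delta=p\bar p'+\bar pp'.
\end{align*}
Direct calculation gives
\begin{align}
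1-2u=e^2+g^2,\quad 2\delta=1-e^2+g^2,\quad |e|\le1-\delta,\quad |e|+g\le1. \label{eq:alg}
\end{align}

Regard the other $n-2$ responses as independent Bernoulli$(\pi_k)$ variables. Let $P_s$ be the probability that their total is $s$, and let $E_s$ denote expectation given that total. With sums over these individuals, put
\begin{align*}
A=\sum_kY_k\bar\pi_k,\quad B=\sum_k(1-Y_k)\pi_k,\quad a=E_{d-1}(A),\quad b=E_{d-1}(B),\quad N=a+b+1.
\end{align*}
When the total is $d-1$, we have $A-B=e$. Define
\begin{align*}
\rho_+=P_d/P_{d-1},\qquad \rho_-=P_{d-2}/P_{d-1},\qquad \theta=\delta+\bar p\bar p'\rho_++pp'\rho_- .
\end{align*}
The conditional probabilities of $(Y_i,Y_l)=(1,0),(0,1),(0,0),(1,1)$ are $p\bar p'$, $\bar pp'$, $\bar p\bar p'\rho_+$, $pp'\rho_-$, each divided by $\theta$. By Newton's inequalities, the law of a sum of independent Bernoulli variables is strictly log-concave, so $\rho_+\rho_-<1$. Set
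\begin{align*}
w=\frac{p\bar p\,p'\bar p'}{\theta},\qquad \lambda=\frac{\theta}{1-\rho_+\rho_-},\qquad \kappa=N-V.
\end{align*}

Then $-\cov(Y_i,Y_l)=w/\lambda$. On a move that swaps $i$ and $l$, we have $W_0+W_1=A+B+1$. In particular, $\kappa\ge0$ by (\ref{eq:WV}). Since $\sum_iY_i$ is fixed, and by (\ref{eq:G}),
\begin{align*}
(I,\ H',\ G')=\sum_{i<l}\Big(\frac{w_{il}}{\lambda_{il}},\ w_{il},\ w_{il}\kappa_{il}\Big)(x_i-x_l)^2 .
\end{align*}
It therefore suffices to prove, for each pair,
\begin{align}
(2\omega-\kappa)\lambda\ge\omega^2/2. \label{eq:goal}
\end{align}

\emph{Step 2: lower bounds on $\lambda$.} Changing one failure into a success shows that $P_sE_s(B)=P_{s+1}E_{s+1}(A)$. By log-concavity, each $E_s(Y_k)$ is nondecreasing in $s$, and the increments sum to 1 over $k$. Hence $E_d(A)\le a+1$ and $E_{d-2}(B)\le b+1$, and
\begin{align*}
\rho_+\ge\frac b{a+1},\qquad \rho_-\ge\frac a{b+1}.
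\end{align*}
If $P_d=0$ or $P_{d-2}=0$, the corresponding bound is trivial, since then $b=0$ or $a=0$. It follows that
\begin{align*}
1-\rho_+\rho_-\le\frac N{(a+1)(b+1)},\qquad
\theta\ge1-\frac{\bar p\bar p'(1+e)}{a+1}-\frac{pp'(1-e)}{b+1}.
\end{align*}
The last two numerators have sum $u$ and difference $-e\delta$. Also $2(a+1)=N+1+e$ and $2(b+1)=N+1-e$. Therefore
\begin{align*}
4N\lambda\ \ge\ \{(N+1)^2-e^2\}\theta\ \ge\ N(N+1)+(1-2u)(N+1)-e^2(1+2\delta).
\end{align*}
By (\ref{eq:alg}) and $N\ge1$, we have $(1-2u)(N+1)\ge2e^2+2g^2\ge e^2(1+2\delta)$. The two inequalities in the display thus give
\begin{align}
\lambda\ge\theta(N+2)/4,\qquad \lambda\ge(N+1)/4. \label{eq:lam}
\end{align}

We need one more bound on $\theta$. By (\ref{eq:stein}), $E(Wr_i)=E(Wr_l)=0$ and $E(Wr_ir_l)=-w$. Hence $E\{WY_i(1-Y_l)\}=p\bar p'E(W)+w$. The left side also equals $p\bar p'(a+\bar p)/\theta$. Comparing the two expressions gives $\theta E(W)=a+\bar p\bar p'=(N-\delta)/2$. Since $E(W)\le V$,
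\begin{align}
\theta\ge(N-\delta)/(2V). \label{eq:theta}
\end{align}

\emph{Step 3: upper bounds on $\kappa$.} We show that
\begin{align}
\kappa\le V+2R,\qquad \kappa\le V+1+|e|. \label{eq:kap}
\end{align}
By exchanging successes and failures, assume $e\le0$. Let $M=\max_{1\le k\le n}\pi_k$. With sums over the other $n-2$ individuals, let $V'=\sum_k\pi_k\bar\pi_k=V-u$ and $D=\sum_kY_k\pi_k\bar\pi_k\le MA$.

The quantity $E_{d-1}\{Y_k(1-Y_{k'})\}\bar\pi_k\pi_{k'}$ is symmetric in $k,k'$. Multiplying it by $\pi_k-\pi_{k'}=\pi_k+\bar\pi_{k'}-1$ and summing gives $E_{d-1}\{DB+(V'-D)A-AB\}=0$. As $B=A+|e|$,
\begin{align*}
ab\le E_{d-1}(AB)=V'a+|e|E_{d-1}(D)\le(V'+|e|M)a .
\end{align*}
Thus $b\le V'+|e|M$ if $a>0$. If $a=0$, the same holds because $b=\sum_k\pi_k=|e|$ and $V'\ge(1-M)|e|$. Since $N=2b+1-|e|$, we obtain
\begin{align*}
\kappa-V\le1-2u+|e|(2M-1)=g^2+|e|(2M-p-p').
\end{align*}
The middle expression is at most $1+|e|$. The last is at most $2R(g+|e|)\le2R$. This proves (\ref{eq:kap}).

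\emph{Step 4: proof of (\ref{eq:goal}).} Suppose that $\kappa\le\omega$. By (\ref{eq:lam}), $\lambda\ge(\kappa+V+1)/4\ge(\kappa+\omega)/4$. Then (\ref{eq:goal}) follows from
\begin{align*}
(2\omega-\kappa)(\kappa+\omega)=2\omega^2+\kappa(\omega-\kappa)\ge2\omega^2.
\end{align*}

Suppose instead that $\kappa=\omega+s$ with $s>0$. By (\ref{eq:kap}) and (\ref{eq:alg}), $\omega=V+1$ and $s\le|e|\le1-\delta$. Now $N=2V+1+s$, so (\ref{eq:theta}) gives $\theta\ge1+s/V$, and (\ref{eq:lam}) gives $\lambda\ge\theta\omega/2$. Then (\ref{eq:goal}) follows from
\begin{align*}
(2\omega-\kappa)\theta\ge(V+1-s)(V+s)/V=\omega+s(1-s)/V\ge\omega .
\end{align*}

\emph{Step 5: the bound $24R^2/\omega$.} Let $\varphi=1-V/W$ and $Q=E\{(W-V)^2U^2\}$. By (\ref{eq:steinW}) with $\phi=\varphi U^2$,
\begin{align*}
Q=\Big\langle V(\Delta W)^2\frac{U_0U_1}{W_0W_1}\Big\rangle+\big\langle\Delta W\,(\varphi_0U_0+\varphi_1U_1)\,\Delta U\big\rangle .
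\end{align*}
The first term is at most
\begin{align*}
\tfrac12VR^2\langle U_0^2/W_0^2+U_1^2/W_1^2\rangle=\tfrac12VR^2E(U^2)\le R^2H',
\end{align*}
since $W\ge V/2$. The second is at most $R(2QH')^{1/2}$ by the Cauchy--Schwarz inequality. Solving the quadratic inequality gives $Q\le4R^2H'$. Also $H'^2\le G'I\le(V+2R)H'I$ by (\ref{eq:kap}), so $H'\le(V+2R)I$.

Now $\omega(\Psi-S)$ is the centered version of $(W-V)U$, minus $(\omega-V)S$. Hence
\begin{align*}
\omega^2\var(\Psi-S)\le4R^2\{(V+2R)^{1/2}+1\}^2I.
\end{align*}
We have $V\ge d\min_i\bar\pi_i$ and $V\ge(n-d)\min_i\pi_i$, so $2V\ge1-R$. If $R\le1/2$, then $V+2R=\omega\ge1/2$. Otherwise $\omega\ge1$ and $V+2R\le2\omega$. In both cases the squared braces are at most $(1+\sqrt2)^2\omega\le6\omega$. This completes the proof of (i).

(ii) The matrix $G_\bullet$ is nonsingular, because $G\ge\{V/(2\omega)\}^2I$ in each stratum. Expanding $(H_\bullet-G_\bullet)G_\bullet^{-1}(H_\bullet-G_\bullet)\ge0$ gives
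\begin{align*}
H_\bullet G_\bullet^{-1}H_\bullet\ge2H_\bullet-G_\bullet=\sum_j\{I_j-\var(\Psi_j-S_j)\}.
\end{align*}
Now apply (i). The inequality $2H-G\ge I/2$ is linear, so it is preserved by averaging over the totals.

(iii) Let all tables have $N_1=1$ and the same $N_2$, so that they receive the same weight. Direct calculation gives
\begin{align*}
(n_{11}n_{22}-\psi n_{12}n_{21})/N_2=cS,\qquad c=(N_2+1-d+\psi d)/N_2 .
\end{align*}
Let $p$ be the success probability in group 2. As $N_2\to\infty$, the bounded variable $c$ tends in probability to $1-p+\psi p$, and $E(S^2)$ has a positive limit.

Take two kinds of tables, with $p$ near 0 and near 1, in numbers for which their shares of the information approach $\psi/(1+\psi)$ and $1/(1+\psi)$. The efficiency is the squared information-weighted mean of $c$, divided by the weighted mean of $c^2$. It approaches $\{2\psi/(1+\psi)\}^2/\psi=4\psi/(1+\psi)^2$. \hfill$\Box$

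\bigskip\noindent\textbf{Proof of Proposition \ref{pro:asym}.}

Constants in $O(\cdot)$ and $\asymp$, and constants $c>0$, are uniform over strata, responses, and $\beta\in\mathcal B$. Put $\rho=W/\omega$ and $h=\beta-\beta^*$.

\emph{Step 1: deterministic bounds.} By (A1), $\pi_{ia}\asymp\pi_{i'a}$ for all $i,i'$, so $\pi_{ia}\asymp d_a/n$. Therefore $C_{ab}\asymp\tilde C_{ab}\asymp d_ad_b/n$, and $W\asymp V$ by the tree formula. The star centered at a largest category shows that $V\ge c\ell$. Since $V\le\omega\le V+1$, it follows that $\rho\asymp1$.

Differentiate $\sum_i\pi_{ia}=d_a$ along a unit direction in $\beta$. The derivatives $\dot\alpha_a$ of the fitted intercepts satisfy $\sum_b\tilde C_{ab}(\dot\alpha_a-\dot\alpha_b)=O(d_a)$. When $a$ maximizes or minimizes $\dot\alpha_a$, all terms have one sign. Moreover $\tilde C_{ab}\asymp d_a$ when $b$ is a largest category. Thus all differences $\dot\alpha_a-\dot\alpha_b$ are bounded. Consequently $\log\pi_{ia}$, $\log W$, $\log\omega$, and $\rho$ are uniformly Lipschitz in $\beta$.

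The profile information $\Lambda(\beta)=-\partial U/\partial\beta^\T$ is nonrandom, and
\begin{align*}
v^\T\Lambda(\beta)v=\min_\gamma\sum_i\sum_{a<b}\pi_{ia}\pi_{ib}\{(x_{ia}-x_{ib})^\T v+\gamma_a-\gamma_b\}^2 .
\end{align*}
Taking $\gamma=0$ gives $\Lambda=O(m)$. The Lipschitz bound on $\log\pi_{ia}$ then gives $\Lambda(\beta)-\Lambda(\beta^*)=O(m|h|)$.

\emph{Step 2: moment bounds.} We use the exchangeable-pair argument of Chatterjee (2007). Let $F$ be a linear combination of the residuals with bounded coefficients, so that $\Delta F=O(1)$. Every move transfers an individual from outside a fixed largest category, so the total rate is at most $mW$. By (\ref{eq:stein}) with $\phi=F$ and $\phi=F^3$,
\begin{align*}
E(WF^2)=O(m)E(W),\qquad E(WF^4)\le3\langle F_0^2(\Delta F)^2\rangle=O(m)E(WF^2).
\end{align*}
Since $W\asymp V$, we obtain $E(F^4)=O(m^2)$. In particular, $E|U|^4=O(m^2)$.

If $F$ involves only the residuals of category $a$, the moves that change it have total rate at most $d_aW$, and so $E(F^4)=O(d_a^2)$. Thus $E(C_{ab}/\tilde C_{ab}-1)^4=O(d_a^{-2})$ at $\beta^*$, and $\var(C_{ab}/\tilde C_{ab})=O(d_a^{-1})$ at every $\beta$. The ratio $W/V$ is a convex combination of products of these bounded ratios. Therefore
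\begin{align}
E\{\rho(\beta^*)-1\}^4=O(\ell^{-2}),\qquad \var\{\rho(\beta)\}=O(\ell^{-1}). \label{eq:rho}
\end{align}

\emph{Step 3: expansion.} We have $H=E(\rho UU^\T)\ge cI$, and similarly $G\ge cI$. Both matrices are $O(m)$. By (\ref{eq:mean}), Step 1, and (A2),
\begin{align}
E\{\Psi_\bullet(\beta)\}=-H_\bullet h+O(m_\bullet|h|^2),\qquad h^\T E\{\Psi_\bullet(\beta)\}\le-c\,m_\bullet|h|^2 . \label{eq:pop}
\end{align}
Write $\Psi_\bullet(\beta)=\Psi_\bullet(\beta^*)+E\{\Psi_\bullet(\beta)\}+Z_1(\beta)+Z_2(\beta)$. Here $Z_1$ and $Z_2$ are the centered versions of
\begin{align*}
\sum_j\{\rho_j(\beta)-\rho_j(\beta^*)\}U_j(\beta^*)\quad\text{and}\quad\sum_j\rho_j(\beta)\{U_j(\beta)-U_j(\beta^*)\}.
\end{align*}
By unbiasedness and Step 2, $\Psi_\bullet(\beta^*)=O_p(m_\bullet^{1/2})$.

The terms of the first sum are independent, with Lipschitz constants $O(|U_j(\beta^*)|)$. Symmetrization and the entropy bound for sub-Gaussian processes (van der Vaart \& Wellner 1996, Sections 2.2--2.3) give
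\begin{align*}
E\sup_{|h|\le\eta}|Z_1|=O\Big\{\eta\Big(\sum_jE|U_j|^2\Big)^{1/2}\Big\}=O(\eta\,m_\bullet^{1/2}).
\end{align*}

By (\ref{eq:rho}) and (A3), $Z_2/m_\bullet\to0$ in probability for each $\beta$. The convergence is uniform, since $Z_2/m_\bullet$ is uniformly Lipschitz. By Step 1, also
\begin{align*}
Z_2=-\sum_j[\rho_j(\beta^*)-E\rho_j(\beta^*)]\Lambda_j(\beta^*)h+O(m_\bullet|h|^2)=o_p(m_\bullet)|h|+O(m_\bullet|h|^2).
\end{align*}

It follows from (\ref{eq:pop}) that, for each $\eta>0$ and with probability tending to 1, $h^\T\Psi_\bullet(\beta)<0$ for all $\beta\in\mathcal B$ with $|h|\ge\eta$. A root then exists by Brouwer's theorem, and every root in $\mathcal B$ is consistent. At such a root, the preceding bounds give
\begin{align*}
0=\Psi_\bullet(\beta^*)-H_\bullet h+o_p(m_\bullet^{1/2})+o_p(m_\bullet)|h|.
\end{align*}
This proves (i).

\emph{Step 4: the remaining parts.} Part (ii) follows from Lyapunov's theorem, since $\sum_jE|\Psi_j|^4=O(\sum_jm_j^2)=o(m_\bullet^2)$.

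For (iii), note that $\Psi-S$ is the centered version of $(\rho-1)U$. By (\ref{eq:rho}), $E|\Psi-S|^2=O(m/\ell)$. Hence $\Psi_\bullet-S_\bullet=o_p(m_\bullet^{1/2})$ and $H_\bullet-I_\bullet=\cov(\Psi_\bullet-S_\bullet,S_\bullet)=o(m_\bullet)$.

For (iv), we have $W\asymp\omega\asymp m$. The entries of $\hat H/m$ and $\hat G/m$ are polynomials, with bounded coefficients, in bounded variables of the form $m^{-1}\sum_iY_i\bar\pi_i\phi_i$ and $m^{-1}\sum_i(1-Y_i)\pi_i\phi_i$, where the $\phi_i$ are bounded constants. These variables have variance $O(1/m)$ by Step 2. So the entries of $\hat H$ and $\hat G$ have variance $O(m)$. By Step 1, they have Lipschitz constants $O(m)$. The claim follows from Proposition~\ref{pro:var} and the consistency of $\hat\beta$. \hfill$\Box$

\bigskip\noindent\textbf{Proof of Corollary \ref{cor:surv}.}

Apply Propositions~\ref{pro:eff}(i) and~\ref{pro:poly} conditionally on the past and the current totals. Both $\Psi_j$ and $S_j$ are martingale differences, so terms from different times are uncorrelated. Hence $2\mathcal H-\mathcal G\ge\mathcal I/2$, and the argument for Proposition~\ref{pro:eff}(ii) applies. \hfill$\Box$

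\bigskip\noindent\textbf{Proof of Proposition \ref{pro:exp}.}

The conditional law has density proportional to $f(y)=\prod_if_i(y_i)$ on the fiber. The fitted densities are the same at every point of the fiber. For (i) and (ii), it suffices to show that $E(Wr_k)=0$ for each $k$.

(i) Each $\tau_i$ is positive on the support of $f_i$, so $W>0$. Write $\tau_B=\prod_{i\in B}\tau_i$, and let $D_B$ be the determinant of $(z_i)_{i\in B}$. The Cauchy--Binet formula gives $W=\sum_BD_B^2\tau_B$.

For a set $L$ of $q+1$ indices, let $c^L$ be the vector supported on $L$ with entries $c^L_l=\pm D_{L\setminus l}$, with alternating signs, so that $\sum_lc^L_lz_l=0$. Define $F_L=\sum_{l\in L}c^L_l\,r_l\,\tau_{L\setminus l}$. Then $|F_L|$ is at most a constant times $W\sum_i|r_i|$, so $F_L$ is integrable.

The function $\tau_if_i$, extended by zero, is absolutely continuous, vanishes at $\pm\infty$, and has derivative $-r_if_i$. Thus $-F_Lf$ is the derivative of $\tau_Lf$ in the direction $c^L$. If $c^L\ne0$, it integrates to zero along each line in that direction. Such lines are parallel to the fiber, so $E(F_L)=0$ by Fubini's theorem. If $c^L=0$, then $F_L=0$.

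It remains to check that $\sum_{L\ni k}c^L_kF_L=Wr_k$. Compare the coefficients of $\tau_B$ for a basis $B$. If $k\notin B$, only $L=B\cup\{k\}$ contributes, and it gives $D_B^2r_k$. If $k\in B$, the sets $L=B\cup\{l\}$ together give $-D_B^2\sum_{l\notin B}a_k(B,z_l)r_l$. This equals $D_B^2r_k$, because $\sum_lr_lz_l=0$.

(ii) From the definitions,
\begin{align}
\tau_i^--\tau_i^+=r_i,\qquad (\tau_i^+f_i)(y)=(\tau_i^-f_i)(y+1). \label{eq:tau}
\end{align}
Both sides of the second identity are positive if $y$ and $y+1$ are in the support, and zero otherwise. Write $W(\xi)$ for the sum (\ref{eq:latt}).

We first show positivity. By (\ref{eq:tau}), $\sum_i\tau_i^+z_i+\sum_i\tau_i^-(-z_i)=0$. Hence the cone generated by those $\pm z_i$ with $\tau_i^\pm>0$ is a linear space. It equals $\mathbb R^q$, since $\tau_i^++\tau_i^->0$ for each $i$. By Carath\'eodory's theorem, a generic $\xi$ is a positive combination of $q$ independent generators. This gives a positive term in (\ref{eq:latt}).

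Next we show that $W(\xi)$ does not depend on $\xi$. It can change only when $\xi$ crosses a hyperplane $\Pi$ spanned by some of the $z_i$. We may assume that the crossing point lies in no other such hyperplane. By unimodularity, there is a linear functional $\chi$ with kernel $\Pi$ such that $\chi(z_l)\in\{0,\pm1\}$ for all $l$.

The affected bases are $B'\cup\{l\}$, where $B'$ is a basis of $\Pi$ and $z_l\notin\Pi$. The signs on $B'$ are determined by the crossing point and do not depend on $l$. The sign at $l$ flips. For each $B'$, the jump is therefore a multiple of
\begin{align*}
\sum_l\chi(z_l)(\tau_l^--\tau_l^+)=\chi\Big(\sum_lr_lz_l\Big)=0.
\end{align*}

Consequently, for generic $\xi$ and small $\eta>0$,
\begin{align*}
Wr_k=W(z_k+\eta\xi)\,\tau_k^--W(-z_k+\eta\xi)\,\tau_k^+ .
\end{align*}
A basis containing $k$ contributes equally to the two terms, and so cancels. For a basis $B$ not containing $k$, put $c_k=-1$, $c_i=a_i(B,z_k)$ for $i\in B$, and $c_i=0$ elsewhere. Then $\sum_ic_iz_i=0$, and $c_i\in\{0,\pm1\}$ by unimodularity. The contribution of $B$ is
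\begin{align*}
\Gamma\,\Big(\prod_{c_i\ne0}\tau_i^{\,\mathrm{sign}\,c_i}-\prod_{c_i\ne0}\tau_i^{\,\mathrm{sign}(-c_i)}\Big),
\end{align*}
where $\Gamma$ depends only on coordinates with $c_i=0$. After multiplication by $\Gamma f$, the first product at $y$ equals the second at $y+c$, by (\ref{eq:tau}). The two therefore have the same sum over the fiber, and these sums are finite by assumption. Hence $E(Wr_k)=0$.

(iii) We use the connection between unimodularity and integral vertices (Hoffman \& Kruskal 1956). Let $\sum_ic_iz_i=0$ be a minimal dependence whose nonzero coefficients do not all have the same absolute value. Put $y_i=1\{c_i<0\}$, $t=\sum_iy_iz_i$, and
\begin{align*}
\mathcal P=\Big\{p\in[0,1]^n:\sum_ip_iz_i=t\Big\}.
\end{align*}
The point $p^\circ=y+c/\max_i|c_i|$ belongs to $\mathcal P$ and is not binary. Its fractional coordinates form a proper subset of the support of $c$, so the corresponding $z_i$ are independent. Hence $p^\circ$ is a vertex of $\mathcal P$.

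Choose scalars $x_i$ such that $p^\circ$ uniquely maximizes $\sum_ix_ip_i$ over $\mathcal P$. By Lagrange duality, the fitted vector $\mu(\beta)$ maximizes
\begin{align*}
\beta\sum_ix_ip_i-\sum_i\{p_i\log p_i+(1-p_i)\log(1-p_i)\}
\end{align*}
over $\mathcal P$. The second sum is bounded, so $\mu(\beta)\to p^\circ$ as $\beta\to\infty$. Each of the finitely many binary points $y'$ of $\mathcal P$ satisfies $\sum_ix_i(y_i'-p_i^\circ)<0$. For large $\beta^*$, the profile score $\sum_ix_i\{y_i'-\mu_i(\beta^*)\}$ is therefore negative on the whole fiber. \hfill$\Box$

\end{document}
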